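# Sparse Factorization of Augmented Systems with Accuracy Independent of the Weights

Claude

*Autonomous unpublished manuscript*

**Abstract**

The linear systems of an interior-point method involve a fixed sparse $m\times n$ matrix $A$ and diagonal weights whose spread grows without bound. We show that they can be solved on an assembly tree fixed in advance, with a forward error bound that is independent of the weights. After $A$ has been preprocessed once, the operation count obeys the usual bound for multifrontal Cholesky factorization on that tree. The error in the scaled step, relative to the right-hand side, is at most $(nK)^C\mathbf u$. Here $\mathbf u$ is the unit roundoff, $K$ bounds $\|A\|\,\|A_B^{-1}\|$ over all bases $B$, and $C$ is an absolute constant. We assume that $A$ has full row rank, that $\mathbf u\le (nK)^{-C}$, and that there is no overflow or underflow. Nondegeneracy is not needed. As a consequence, a short-step method started at a feasible, well-centered point drives the duality measure to zero in fixed precision, with the same order of iteration bound as in exact arithmetic. Its rounding errors amount to perturbations of the right-hand side and the costs alone.

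## 1 Introduction

Each iteration of a primal-dual interior-point method for linear programming solves a system with the coefficient matrix

$$\begin{bmatrix}0&A\\A^T&-D^{-2}\end{bmatrix},\tag{1}$$

where $D$ is positive diagonal. The elimination should follow a plan chosen once, from the sparsity pattern of $A$. The computed step should also remain accurate however widely the elements of $D$ are spread. These goals appear to conflict, because the known general ways of achieving the second let $D$ dictate the pivots.

Wright [17] showed that three standard symmetric indefinite factorizations of (1) give useful steps arbitrarily close to the solution of a nondegenerate linear program. On degenerate programs he found that progress stops when the duality measure reaches the level of roundoff. He also remarked that the method of Vavasis [16], whose error bound is independent of $D$, carries no guarantee that the steps are useful.

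We show that sparsity, independence of $D$, and useful steps can be had together. Suppose that $A$ has full row rank, and let $K\ge2$ bound $\|A\|\,\|A_B^{-1}\|$ over all bases. Fix any assembly tree, and let $W$ be the sum of the cubes of its front sizes. If $\mathbf u\le(nK)^{-C}$, then after one preprocessing of $A$ the following statements hold in the standard model of floating-point arithmetic.

1. For every positive diagonal $D$ and every $h$, the projection of $h$ onto the null space of $AD$ is computed in $O(W)$ operations, with error at most $(nK)^C\mathbf u\|h\|$ (Theorem 6.3).

2. The same procedure solves weighted least-squares problems stably in the sense of Vavasis (Corollary 4.2). At every feasible, reasonably centered iterate, the error in each component of the primal and slack steps is small relative to the corresponding variable (Theorem 4.1).

3. A short-step method that uses this procedure from a feasible, well-centered point, with the residuals set to zero, never stalls, whether or not the program is degenerate (Theorem 7.1).

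If the symbolic Cholesky factor of $AA^T$ has at most $w$ nonzeros per column, one can take $W=O(nw^2)$.

The procedure examines the columns of each front in order of weight. Some are made basic, some are discarded, and the rest are passed to the parent. The number passed never exceeds the size of the separator. Every decision is a rank test on the unweighted matrix, so it can be made reliably. The resulting local tableaux form an expanded sparse system that is well conditioned for every $D$. The main work is to show that neither the condition number nor the rounding errors compound along a deep tree.

Weight-independent forward error bounds in terms of a quantity equivalent to $K$ are due to Vavasis [16] and to Hough and Vavasis [14]. These are the closest predecessors of our result. Their general algorithms are dense and choose their pivots globally according to the weights. We take from them the use of heavy columns first and the explicit detection of exact zeros. Bobrovnikova and Vavasis [2] preserve sparsity with an iterative method, applied to a system that grows with the number of layers of weights. Maximum-weight bases are analyzed as preconditioners in [15].

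Related accuracy results that rely on pivoting are those of Cox and Higham [4] and Demmel et al. [6]. For network matrices, subtraction-free elimination in the manner of [11] gives accurate factors in any order. We know of no earlier direct method for general $A$ that combines a weight-independent forward error bound with the $O(W)$ operation count.

Analyses of standard factorizations near a solution include [9, 17] and, for degenerate problems with duality measure above the roundoff level, [19, 20]. Sparse codes either revise their pivot order, as in [10], or perturb unacceptable pivots, as in [21]. Three further devices that we use have precedents. The three-way classification of columns resembles Eppstein's reductions for minimum spanning trees [8]. The splitting of rows among fronts is a form of matrix stretching [12]. Sparse expansions of hierarchical matrices appear in [3].

Our hypothesis is restrictive in a different way from Wright's. He needs a nondegenerate program with one well-conditioned basis, whereas $K$ involves all bases. It is polynomial in $n$ for totally unimodular matrices, and for integer matrices with polynomially bounded subdeterminants, but it can be very large in general. We have not optimized $C$, and we report no experiments.

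## 2 Interior-Point Methods

Consider the pair of programs

$$\min\{c^Tx: Ax=b,\ x\ge0\},\qquad \max\{b^T\lambda: A^T\lambda+s=c,\ s\ge0\}.$$

Given $x,s>0$, write $X=\operatorname{diag}(x)$, $S=\operatorname{diag}(s)$, $\mu=x^Ts/n$, and $e=(1,\dots,1)^T$. For residual vectors $r_b,r_c$ and a parameter $\sigma\in[0,1]$, the search direction satisfies

$$A\Delta x=-r_b,\qquad A^T\Delta\lambda+\Delta s=-r_c,\qquad S\Delta x+X\Delta s=\sigma\mu e-XSe.\tag{2}$$

Eliminating $\Delta s$ gives the matrix (1), with $D=\operatorname{diag}(d)$ and $d_i=\sqrt{x_i/s_i}$.

Let $P$ be the orthogonal projector onto $\operatorname{null}(AD)$, and put

$$v=A^T(AA^T)^{-1}r_b,\qquad h=(XS)^{-1/2}(\sigma\mu e-XSe)+D^{-1}v+Dr_c.\tag{3}$$

The vectors $D^{-1}(\Delta x+v)$ and $D(\Delta s+r_c)$ lie in $\operatorname{null}(AD)$ and its orthogonal complement, respectively, and their sum is $h$. Therefore

$$p=Ph,\qquad \Delta x=Dp-v,\qquad \Delta s=D^{-1}(h-p)-r_c.\tag{4}$$

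Our task is to compute $p$.

We assume that each arithmetic operation and square root has relative error at most $\mathbf u$. Overflow and underflow are excluded. Norms are Euclidean unless indicated. The columns of $A$ are $a_j$, and $A_Y$ is the submatrix with column set $Y$. Vectors indexed by subsets are padded with zeros when necessary.

## 3 Definitions and Assumptions

We scale $A$ once and make the following assumption throughout.

**Assumption 1** *The matrix $A$ has full row rank and $\|A\|\le1$. For some $K\ge2$, every nonsingular $m\times m$ column submatrix satisfies $\|A_B^{-1}\|\le K$. Moreover, $\mathbf u\le(nK)^{-C}$ for a sufficiently large absolute constant $C$.*

Every independent set $Y$ of columns extends to a basis, so

$$\|y\|\le K\|A_Yy\|\quad\text{for all }y.\tag{5}$$

In particular, the distance from a column to the span of any set of columns is either zero or at least $1/K$. Also $AA^T\succeq K^{-2}I$.

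A quantity is *modest* if it is bounded by a fixed power of $nK$. The letter $\epsilon$ denotes a modest multiple of $\mathbf u$, possibly different at each occurrence. All exponents are absolute. In particular, they do not depend on $D$ or on the depth of the tree.

**Definition 1** *An* assembly tree *is a rooted binary tree whose leaves partition the columns of $A$ into nonempty groups. For a node $t$, let $E_t$ be the set of columns in its subtree. Let $\partial_t$ be the set of rows that have nonzeros both inside and outside $E_t$. The* front size *$f_t$ of a leaf is $|E_t|$ plus the number of rows that meet $E_t$. For a node with children $t_1,t_2$, it is $f_t=1+|\partial_{t_1}\cup\partial_{t_2}|$. We set $W=\sum_tf_t^3$.*

The tree has fewer than $2n$ nodes, and $\partial_t\subseteq\partial_{t_1}\cup\partial_{t_2}$. Multifrontal Cholesky factorization of $AA^T$ on this tree costs $O(W)$ operations. The next result is proved in the Appendix.

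**Lemma 3.1** *If some ordering gives a symbolic Cholesky factor of $AA^T$ with at most $w\le m$ nonzeros per column, then there is an assembly tree with $W=O(nw^2)$.*

We measure the separation of two weights by

$$\rho_{ij}=\min(d_i/d_j,\ d_j/d_i).$$

Note that $\rho_{ij}\rho_{jk}\le\rho_{ik}$.

**Lemma 3.2** *For every $D$, we have $|(I-P)_{ij}|\le K\rho_{ij}$.*

*Proof.* The minimizer $\lambda$ of $\|D(A^T\lambda-g)\|$ is a convex combination of the basic solutions $A_B^{-T}g_B$; see [1]. Hence $\|\lambda\|\le K\|g\|$. Since $A^T\lambda=D^{-1}(I-P)Dg$, it follows that $|(I-P)_{ij}|\le Kd_i/d_j$. Symmetry of $P$ gives the other bound. ∎

We also need the following standard fact about well-conditioned elimination.

**Lemma 3.3** *Let $H\succeq0$ have modest order. Suppose that it is given as a sum of a modest number of symmetric matrices of modest norm, each known to within $\epsilon$. If the principal block $H_{11}$ has a modest inverse, then Cholesky elimination of this block runs to completion, with sums accumulated in any order. It gives the Schur complement with error $\epsilon$, and it gives $H_{11}^{-1}g$ with error $\epsilon\|g\|$.*

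Indeed, by the backward error analysis in [13, Chapters 8 and 10], the computed quantities are exact for a matrix within $\epsilon$ of $H$. The expressions $H_{22}-H_{21}H_{11}^{-1}H_{12}$ and $H_{11}^{-1}$ have modest Lipschitz constants in that neighborhood.

## 4 Exact and Approximate Search Directions

Call a positive vector $\omega$ *admissible* if $\rho_{ij}\omega_j\le2\omega_i$ for all $i,j$. The choices $\omega_i=1$, $\omega_i=d_i$, and $\omega_i=1/d_i$ are admissible. The goal of our analysis is the following property.

**Condition 1** *For every positive $d$, every admissible $\omega$, and every $h$, the procedure returns a vector $\hat p$ with*

$$\max_i\frac{|\hat p_i-(Ph)_i|}{\omega_i}\le\epsilon\max_i\frac{|h_i|}{\omega_i}.$$

Backward stability, even in the componentwise sense, does not imply this condition. Before normalization, take

$$A=\begin{bmatrix}1&1&0\\1&1+\delta&1\end{bmatrix},\qquad d=(M,M,1).$$

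The null space of $AD$ is spanned by $(1,-1,M\delta)$, so $P_{33}=M^2\delta^2/(2+M^2\delta^2)$. At $\delta=0$ the matrix is totally unimodular and $P_{33}=0$. If $M=1/\mathbf u$, changing $\delta$ to $2\mathbf u$ changes $P_{33}$ to $2/3$. A procedure that satisfies Condition 1 must therefore respect exact dependencies among the columns.

**Theorem 4.1** *Suppose that Assumption 1 and Condition 1 hold, and that $x_is_i\ge\gamma\mu$ for all $i$, where $\gamma\in(0,1]$. Regard $r_b$ and $r_c$ as given data, and set*

$$R=1+\frac{\|r_b\|}{\min_ix_i}+\frac{\|r_c\|}{\min_is_i}.$$

*Then the direction computed from (3) and (4), with $\omega=e$, satisfies*

$$\frac{|\widehat{\Delta x}_i-\Delta x_i|}{x_i}\le\frac{\epsilon R}{\gamma},\qquad \frac{|\widehat{\Delta s}_i-\Delta s_i|}{s_i}\le\frac{\epsilon R}{\gamma}\qquad\text{for all }i.\tag{6}$$

*The largest steps $\alpha^*,\hat\alpha^*\in(0,1]$ that preserve nonnegativity along the exact and computed directions differ by at most $\epsilon R/\gamma$.*

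*Proof.* We have $\|v\|\le K\|r_b\|$, and Lemma 3.3 gives $v$ with error $\epsilon\|r_b\|$. Also

$$\sqrt{\gamma\mu}\le x_i/d_i=s_id_i\le\sqrt{n\mu}.$$

Each term in (3) that contributes to $h$ is therefore bounded by a modest multiple of $R\sqrt{\mu/\gamma}$, and $h$ is computed with error $\epsilon R\sqrt{\mu/\gamma}$. Rounding $d$ multiplies $\operatorname{null}(AD)$ by a diagonal matrix $I+O(\mathbf u)$, which changes $P$ by $O(\mathbf u)$. By Condition 1, the errors in $p$ and $h-p$ are at most $\epsilon R\sqrt{\mu/\gamma}$. Substitution in (4) gives (6).

Finally, $1/\alpha^*$ is the maximum of $1$ and the numbers $-\Delta x_i/x_i$ and $-\Delta s_i/s_i$. The same formula holds for the computed direction, and $|\hat\alpha^*-\alpha^*|\le|1/\hat\alpha^*-1/\alpha^*|$. ∎

With zero residuals, $R=1$. Under Assumption 1 of [17], both $R$ and $1/\gamma$ are bounded. For given residuals, (6) then supplies the accuracy requirements (18b) and (18c) of that paper without nondegeneracy. Errors made in forming the residuals are a separate matter, to which we return in Section 7.

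A different choice of $\omega$ gives stability in the sense of [16].

**Corollary 4.2** *Under Assumption 1 and Condition 1, the minimizer $\lambda$ of $\|D(A^T\lambda-g)\|$ can be computed with error $\epsilon\|g\|$, for every $D$, by one projection and $O(W)$ further operations.*

*Proof.* Take $h=Dg$ and $\omega=d$. The rounding of $h$ amounts to a relative perturbation of $g$, which is harmless because the linear map $g\mapsto\lambda$ has norm at most $K$. Condition 1 gives $A^T\lambda=g-D^{-1}p$ with error $\epsilon\|g\|$. Multiply by $A$ and apply Lemma 3.3 to $AA^T$. ∎

## 5 The Expanded System

In this section we work in exact arithmetic. Order the columns by decreasing $d_j$, breaking ties by index, and write $i\preceq j$ if $i$ precedes or equals $j$. Let $L_t$ be the span of the columns outside $E_t$.

The following procedure, applied from the leaves to the root, assigns to each node a set $B_t$ of basic columns and a set $U_t$ of undecided columns.

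1. At a leaf, set $V_t=E_t$ and $B_t^-=\emptyset$. Otherwise set $V_t=U_{t_1}\cup U_{t_2}$ and $B_t^-=B_{t_1}\cup B_{t_2}$.
2. Scan $V_t$ in order. Accept a column if it is outside the span of $B_t^-$ and the columns already accepted. Call the accepted set $J_t$.
3. Scan $V_t$ again in the same way, with $L_t$ added to the span. Call the accepted set $B_t^+$.
4. Set $B_t=B_t^-\cup B_t^+$ and $U_t=J_t\setminus B_t^+$.

In either scan, the span used in a test contains all earlier columns of $V_t$. Hence $B_t^+\subseteq J_t$.

We define two local tableaux, with columns indexed by $V_t$. Column $j$ of $\Xi_t$ holds the coefficients on $U_t$ when $a_j$ is expanded in the columns $B_t\cup U_t$. Column $j$ of $\Theta_t$ holds the coefficients on $B_t^+$ when $a_j$ is expanded in the columns $B_t$ modulo $L_t$. Lemma 5.1(a) shows that these expansions exist and are unique. Because of the order of the scans,

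$$(\Xi_t)_{ij}=0\quad\text{and}\quad(\Theta_t)_{ij}=0\qquad\text{unless } i\preceq j.\tag{7}$$

Here and in Section 6, $x$ denotes an arbitrary vector in $\mathbb R^n$. Introduce a further unknown $\phi_t\in\mathbb R^{U_t}$ at each node. Write $\chi_t=x_{E_t}$ at a leaf and $\chi_t=(\phi_{t_1},\phi_{t_2})$ elsewhere. The expanded constraints are

$$\phi_t-\Xi_t\chi_t=0,\tag{8a}$$

$$\Theta_t\chi_t=0.\tag{8b}$$

**Lemma 5.1** *The following statements hold at every node $t$.*

*(a) The set $B_t\cup U_t$ is a basis for the columns $E_t$, and $B_t$ is a basis for them modulo $L_t$. Moreover $|U_t|\le|\partial_t|$, and the elements of $\Xi_t$ and $\Theta_t$ are at most $K$ in magnitude.*

*(b) If (8a) holds throughout the subtree of $t$, then*

$$A_{E_t}x_{E_t}-A_{U_t}\phi_t\in\operatorname{range}(A_{B_t}).$$

*This relation determines $\phi_t$, and $\|\phi_t\|\le K\|x\|$.*

*(c) Under the same hypothesis, (8b) holds throughout the subtree if and only if $A_{E_t}x_{E_t}\in L_t$.*

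*Proof.* We use induction from the leaves, where the basis assertions, the relation in (b), and (c) follow from the definitions. Note that $L_{t_1}$ is spanned by $L_t$ and the columns $E_{t_2}$.

Suppose that $A_{B_{t_1}}g_1+A_{B_{t_2}}g_2\in L_t$. Then $A_{B_{t_1}}g_1\in L_{t_1}$, so $g_1=0$, and likewise $g_2=0$. Thus $B_t^-$ is independent modulo $L_t$. Since $B_t^-\cup V_t$ spans the columns $E_t$, the two scans complete $B_t^-$ to the bases named in (a).

It follows that $|U_t|$ is the dimension of $\operatorname{range}(A_{E_t})\cap L_t$. Vectors in this intersection vanish outside $\partial_t$, so $|U_t|\le|\partial_t|$. The bounds on the tableaux follow from (5), applied to $B_t\cup U_t$ and to the union of $B_t$ with a column basis of $L_t$.

For (b), the induction hypothesis gives

$$A_{E_t}x_{E_t}-A_{V_t}\chi_t\in\operatorname{range}(A_{B_t^-}).\tag{9}$$

Now use the definition of $\Xi_t$, and then (5).

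For (c), relation (9) shows that $\Theta_t\chi_t=0$ exactly when

$$A_{E_t}x_{E_t}-A_{B_{t_1}}g_1-A_{B_{t_2}}g_2\in L_t\quad\text{for some }g_1,g_2.\tag{10}$$

If $A_{E_t}x_{E_t}\in L_t$, then (10) holds. Also $A_{E_{t_i}}x_{E_{t_i}}\in L_{t_i}$ for both children, so (8b) holds in their subtrees. Conversely, (10) together with $A_{E_{t_1}}x_{E_{t_1}}\in L_{t_1}$ implies $A_{B_{t_1}}g_1\in L_{t_1}$, and hence $g_1=0$. Similarly $g_2=0$, so $A_{E_t}x_{E_t}\in L_t$. ∎

At the root, $L_t=\{0\}$. Hence $Ax=0$ if and only if (8) can be solved for $\phi$. Let $B$ be the basis obtained at the root, and let $N$ be its complement. Write the matrix of (8) as $G=[G_0\ \ G_N]$, where $G_N$ multiplies $x_N$ and $G_0$ multiplies $(x_B,\phi)$.

Each scalar unknown and each scalar equation in (8) is indexed by a column of $A$, which we call its *label*. Every label occurs equally often among the rows and the columns of $G_0$. In particular, $G_0$ is square.

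Multiplying bounds on the local tableaux along the tree would give an exponential bound on $G_0^{-1}$. The next proof avoids this by constructing the inverse directly.

**Lemma 5.2** *The matrix $G_0$ is nonsingular, and its inverse has modest elements. An element of $G$ or $G_0^{-1}$ with row label $i$ and column label $j$ is zero unless $i\preceq j$.*

*Proof.* For every unit right-hand side, we find a modest solution with $x_N=0$.

First place the unit in equation $i\in B_t^+$ of (8b). If $t$ is a leaf, take $x=e_i$. Otherwise $i\in U_\tau$ for a child $\tau$ of $t$. Take $x=e_i-g$, where $g$ is supported on $B_\tau$ and $a_i-Ag\in L_\tau$. Such a $g$ exists by Lemma 5.1(a), and $\|g\|\le K$ by (5). Define $\phi$ by (8a). It is modest by Lemma 5.1(b).

By Lemma 5.1(c), equations (8b) hold at all proper descendants of $t$. By part (b), $\chi_t=e_i$, so $\Theta_t\chi_t=e_i$. Since $x$ is supported on $B_t$, part (b) also gives $\phi_t=0$. All unknowns outside the subtree therefore vanish, and the remaining equations hold.

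Next place the unit in equation $j\in U_t$ of (8a). Let $\phi^*$ be obtained from (8a) with $x=e_j$. It is modest, and $\phi_t^*=e_j$. Now take $x=0$, let $\phi$ agree with $\phi^*$ at $t$ and its ancestors, and let it vanish elsewhere. This produces the required right-hand side in (8a) and leaves a modest residual in (8b). We remove the residual by subtracting a combination of the solutions already constructed.

Thus $G_0$ is onto and has a modest inverse. The zero pattern of $G$ is given by (7). When rows and columns are sorted by label, $G_0$ is block upper triangular with square diagonal blocks, and so is its inverse. ∎

We now introduce the weights. Obtain $\tilde G=[\tilde G_0\ \ \tilde G_N]$ by multiplying each element of $G$ with labels $(i,j)$ by $d_j/d_i$. Then $ADp=0$ if and only if $\tilde G\xi=0$ for some $\xi=(p,\psi)$. Let $J$ be diagonal, with ones in the positions of $p$ and zeros in those of $\psi$. The optimality conditions for minimizing $\|p-h\|^2$ subject to $\tilde G\xi=0$ are

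$$T\begin{bmatrix}\xi\\y\end{bmatrix}=\begin{bmatrix}(h,0)\\0\end{bmatrix},\qquad T=\begin{bmatrix}J&\tilde G^T\\\tilde G&0\end{bmatrix}.\tag{11}$$

Each multiplier inherits the label of its equation.

**Theorem 5.3** *Suppose that Assumption 1 holds. Let $\omega$ be admissible, and let $\Omega$ be diagonal with $\omega_i$ in every position labeled $i$. Then $T_\omega=\Omega^{-1}T\Omega$ is nonsingular, and both $\|T_\omega\|$ and $\|T_\omega^{-1}\|$ are modest, for every $D$.*

*Proof.* Call a labeled matrix *decaying* if each element with labels $(i,j)$ is bounded by a modest multiple of $\rho_{ij}$. All our matrices have modest order, and $\rho_{ij}\rho_{jk}\le\rho_{ik}$. The property is therefore preserved by a bounded number of sums, products, and transpositions.

By Lemma 5.2, $\tilde G$ and $\tilde G_0^{-1}$ are decaying. So are

$$Y=\begin{bmatrix}\tilde G_0^{-1}\\0\end{bmatrix},\qquad Z=\begin{bmatrix}-\tilde G_0^{-1}\tilde G_N\\I\end{bmatrix}.$$

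Let $Z_p$ consist of the rows of $Z$ that correspond to $p$. Its columns are a basis of $\operatorname{null}(AD)$, so $P=Z_p(Z^TJZ)^{-1}Z_p^T$. The rows $N$ of $Z_p$ form an identity matrix. Hence $(Z^TJZ)^{-1}=P_{NN}$, which is decaying by Lemma 3.2.

The solution of $T(\xi,y)=(g_1,g_2)$ is

$$\xi=Yg_2+ZP_{NN}Z^T(g_1-JYg_2),\qquad y=Y^T(g_1-J\xi).$$

Thus $T$ and $T^{-1}$ are both decaying. The similarity transformation multiplies an element by $\omega_j/\omega_i\le2/\rho_{ij}$, and the result follows. ∎

## 6 The Factorization

It remains to carry out the scans and form the tableaux in floating-point arithmetic. We do not compute a parent's tableaux from those of its children, since errors could then be amplified at every level. All tableaux are instead read off from one unweighted Cholesky elimination.

The only preprocessing is to find the subspaces

$$\mathcal Q_t=\{z\in L_t: z\text{ vanishes outside }\partial_t\},$$

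which do not depend on $D$.

**Lemma 6.1** *Matrices $Q_t$ whose columns are orthonormal bases of the $\mathcal Q_t$ can be computed to within $\epsilon$. The cost is $O(W)$ operations and one backward stable symmetric eigendecomposition of order $|\partial_t|$ at each node.*

*Proof.* Let $\Sigma_t^{\rm in}$ be the Schur complement of $A_{E_t}A_{E_t}^T$ on $\partial_t$, obtained by eliminating the rows whose nonzeros all lie in $E_t$. Define $\Sigma_t^{\rm out}$ in the same way from the complement of $E_t$.

An upward pass obtains $\Sigma_t^{\rm in}$ by elimination in $\Sigma_{t_1}^{\rm in}+\Sigma_{t_2}^{\rm in}$. A downward pass obtains $\Sigma_{t_1}^{\rm out}$ by elimination in $\Sigma_t^{\rm out}+\Sigma_{t_2}^{\rm in}$, and similarly for $t_2$. Both passes cost $O(W)$. For each result, all the operations that lead to it form a single partial Cholesky factorization, whose pivot block is a principal submatrix of $AA^T$. By Lemma 3.3, the error is $\epsilon$.

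Split the nonzero rows of the columns outside $E_t$ into $A'$, on $\partial_t$, and the remainder $A''$. Then $\Sigma_t^{\rm out}=A'\Pi A'^T$, where $\Pi$ projects onto $\operatorname{null}(A'')$. Its range is $\mathcal Q_t$. For $z\in\mathcal Q_t$, we have from (5) that

$$z^T(\Sigma_t^{\rm out})^+z=\min\{\|y\|^2:A'y=z,\ A''y=0\}\le K^2\|z\|^2.$$

Its nonzero eigenvalues are therefore at least $K^{-2}$. We keep the computed eigenvectors whose eigenvalues exceed $\sqrt{\mathbf u}$. The error in this invariant subspace is bounded by a constant times the perturbation divided by the spectral gap [5], and so it is $\epsilon$. ∎

**Lemma 6.2** *Given the matrices of Lemma 6.1, the sets $B_t,U_t$ for any $D$ can be found exactly in $O(W)$ operations. At the same cost, all $\Xi_t$ and $\Theta_t$ are obtained with error $\epsilon$ and with the zeros in (7) exact.*

*Proof.* Give each node $\tau$ a vector of unknowns $z_\tau\in\mathbb R^{\partial_\tau}$. Define

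$$r_\tau=A_{E_\tau}x_{E_\tau}-z_\tau\ \text{ at a leaf},\qquad r_\tau=z_{\tau_1}+z_{\tau_2}-z_\tau\ \text{ elsewhere}.$$

Let $\mathcal E_t$ be the sum of $\|r_\tau\|^2$ over the subtree of $t$. We claim that

$$\frac1{2n}\|A_{E_t}x_{E_t}-z_t\|^2\le\min\mathcal E_t\le\|A_{E_t}x_{E_t}-z_t\|^2,\tag{12}$$

where the minimum is over the $z_\tau$ at proper descendants of $t$. The lower bound holds because the $r_\tau$ sum to $A_{E_t}x_{E_t}-z_t$. For the upper bound, let each such $z_\tau$ be the restriction of $A_{E_\tau}x_{E_\tau}$ to $\partial_\tau$. A given row then contributes to at most one $r_\tau$. This occurs at the lowest node of the subtree that contains all its nonzeros, or at $t$ if there is no such node. The $r_\tau$ thus have disjoint supports, which proves the claim.

*The elimination.* Set $x_j=0$ outside $B_t^-\cup V_t$. Minimize $\mathcal E_t$ over $x_{B_t^-}$ and the $z_\tau$ at proper descendants. Let $H_t$ be the matrix of the resulting quadratic form in $(x_{V_t},z_t)$.

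At a leaf, $H_t$ is formed directly. Once the scans at $t$ are complete, we delete from $H_t$ the rows and columns of $V_t\setminus J_t$, eliminate $x_{B_t^+}$, and pass the result to the parent. The parent adds the forms from its two children to its own term $\|r\|^2$ and eliminates the children's $z$ vectors. Since $|U_t|\le|\partial_t|$, each node costs $O(f_t^3)$ operations.

*The scans.* For the first scan, use a copy of $H_t$ with $z_t=0$. For the second, substitute $z_t=Q_ty$ in a copy and eliminate $y$. In either case, run Cholesky elimination through $V_t$ in order. Accept a column as a pivot if its current diagonal element exceeds $\sqrt{\mathbf u}$, and skip it otherwise.

Suppose that all earlier decisions are correct. By (12), the exact diagonal element for column $j$ lies between $\delta^2/(2n)$ and $\delta^2$. Here $\delta$ is the distance from $a_j$ to the span of $B_t^-$ and the accepted columns, with $\mathcal Q_t$ added in the second scan. Since

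$$\operatorname{range}(A_{E_t})\cap L_t\subseteq\mathcal Q_t\subseteq L_t,$$

this distance vanishes exactly when the scan of Section 5 rejects $j$. Otherwise $\delta\ge1/K$. The exact diagonal element is therefore zero or at least $1/(2nK^2)$.

*Rounding errors.* Let $x$ be supported on an independent subset of $E_t$, with $z_t=0$. Alternatively, let its support in $E_t$ be independent modulo $L_t$, with $z_t\in\mathcal Q_t$. In both cases, (5) and (12) give

$$\|x\|\le K\sqrt{2n\mathcal E_t},\qquad \|z_\tau\|\le\|x\|+\sqrt{2n\mathcal E_t}$$

for every $\tau$ in the subtree. So at every stage, the block of the Hessian of $\mathcal E_t$ that corresponds to *all* variables eliminated so far has a modest inverse. Every pivot block in a scan is a Schur complement of such a block, and has a modest inverse too.

Deleted variables are never used as pivots, so they do not affect the retained elements. The entire computation of $H_t$, from the leaves upward, is consequently one partial Cholesky factorization. One application of Lemma 3.3 bounds its error by $\epsilon$. A second application bounds the error in either scan by $\epsilon$. By Assumption 1, the threshold $\sqrt{\mathbf u}$ gives the correct decision for $j$.

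By induction, all decisions are correct. The induction carries only their correctness. The error bound is derived afresh at each node and does not grow with the depth.

*The tableaux.* Let $H'$ be the exact matrix on $V_t$ used in a scan. By (12), its null vectors are exactly the dependencies among the columns $V_t$ modulo the span of $B_t^-$, with $L_t$ added in the second scan. An accepted column has a unit coefficient vector. A rejected column $j$ has coefficients $(H'_{FF})^{-1}H'_{Fj}$, where $F$ is the set accepted before $j$. Lemma 3.3 gives these with error $\epsilon$, and we store zeros in all other positions. The first scan, restricted to the rows $U_t$, gives $\Xi_t$. The second gives $\Theta_t$. ∎

We can now state the main result.

**Theorem 6.3** *Suppose that Assumption 1 holds. Fix any assembly tree, and perform the preprocessing of Lemma 6.1 once. Then the following procedure satisfies Condition 1 and takes $O(W)$ operations: compute the tableaux by Lemma 6.2, form $T_\omega$, and solve the scaled form of (11) by Cholesky factorization of $T_\omega^TT_\omega$.*

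*Proof.* The computed $G$ has absolute error $\epsilon$, and this error is confined to positions with labels $i\preceq j$. In forming $\tilde G$, such an element is multiplied by $d_j/d_i=\rho_{ij}$. In forming $T_\omega$, each of its two copies is multiplied by a further factor of at most $2/\rho_{ij}$. Hence $T_\omega$ is computed with error $\epsilon$.

The scaled right-hand side $g$ has the components $h_i/\omega_i$ and zeros. By Theorem 5.3, $T_\omega^TT_\omega$ and its inverse are modest. Lemma 3.3 therefore gives the scaled solution with error $\epsilon\|g\|$. Its first $n$ components are $p_i/\omega_i$, and Condition 1 follows.

For the cost, assign to node $t$ the unknowns $\psi_t$, the multipliers of its equations, and, at a leaf, $p_{E_t}$. There are $O(f_t)$ of them. The matrix $T_\omega$ couples only equal or adjacent nodes, so $T_\omega^TT_\omega$ couples only nodes at distance at most two.

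Eliminate the nodes in postorder. The remaining neighbors of a node are then among its sibling, parent, and grandparent. These are within distance two of one another, so there is no fill outside this block pattern. Each node takes part in a bounded number of block eliminations, and the total cost is $O(\sum_tf_t^3)$. ∎

The procedure does not need to know $K$. The weights affect the order of the columns within a front, but the tree and the bounds on the block sizes never change. With $\omega=e$, one factorization serves for every right-hand side.

## 7 The Degenerate Case

Wright [17, Section 9] explains that errors of size $\mathbf u$ in recomputed residuals are amplified by about $1/\mu$ on degenerate programs. An accurate linear solver cannot prevent this. One remedy that he proposes is to hold the residuals at zero. We prove that with our factorization this remedy works for every value of $\mu$. The exact-arithmetic part of the argument is the standard short-step analysis [18, Chapter 5].

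**Theorem 7.1** *Suppose that Assumption 1 holds. Let $(\lambda^0,x^0,s^0)$ be strictly feasible, with $x^0,s^0$ floating-point vectors that satisfy*

$$\|XSe-\mu e\|\le\mu/4.\tag{13}$$

*Take unit steps in $(x,s)$, computed by the procedure of Theorem 6.3 with $r_b=0$, $r_c=0$, and $\sigma=1-1/(4\sqrt n)$. There is a modest multiple $\epsilon_0$ of $\mathbf u$ for which the following statements hold.*

*(a) For every $k$, the iterate is positive and satisfies (13), and $\mu_{k+1}\le(1-1/(8\sqrt n))\mu_k$.*

*(b) For $k\le1/(156n^2\epsilon_0)$, the pair $(x^k,s^k)$ is feasible for a program with data $(A,b^k,c^k)$, where, componentwise,*

$$|b^k-b|\le3nk\epsilon_0|A|x^0,\qquad |c^k-c|\le3nk\epsilon_0s^0.$$

*(c) After $k=\lceil16\sqrt n\log(1/\mathbf u)\rceil$ iterations, set $x_i^k$ to zero if $x_i^k/x_i^0\le s_i^k/s_i^0$, and set $s_i^k$ to zero otherwise. The resulting pair is exactly optimal for a program that satisfies the bounds in (b) with $3nk\epsilon_0$ replaced by $3nk\epsilon_0+2\mathbf u$.*

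*Proof.* Suppose that (13) holds, and let $(x^+,s^+)$ be the result of the exact step. Then

$$\|h\|^2\le\frac{\mu^2/16+n(1-\sigma)^2\mu^2}{3\mu/4}=\frac\mu6.$$

It follows that $|\Delta x|<x/2$ and $|\Delta s|<s/2$. Since $p$ is orthogonal to $h-p$, we have $\mu^+=\sigma\mu$ and

$$\|X^+S^+e-\mu^+e\|\le\|p\|\,\|h-p\|\le\mu/12\le\mu^+/9.$$

By Theorem 4.1, the computed iterate differs from $(x^+,s^+)$ by at most $\epsilon_0(x,s)$ componentwise, with $\epsilon_0$ independent of the iterate. Each product $x_i^+s_i^+$ thus has relative error at most $5\epsilon_0$. Since $\sqrt n\,\epsilon_0$ is small, (a) follows.

For (b), we show by induction that $x^k\le3nx^0$ and $s^k\le3ns^0$. Suppose that this holds before iteration $k$, and put $\beta=3nk\epsilon_0\le1/(52n)$. The accumulated errors $\eta$ in $x^k$ and $\zeta$ in $s^k$ satisfy

$$x^k-x^0-\eta\in\operatorname{null}(A),\qquad s^k-s^0-\zeta\in\operatorname{range}(A^T),$$

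with $|\eta|\le\beta x^0$ and $|\zeta|\le\beta s^0$. We may therefore take $b^k=b+A\eta$ and $c^k=c+\zeta$.

One step at most doubles a component, so $x^k\le6nx^0$ and $s^k\le6ns^0$. The two vectors in the last display are orthogonal, which gives

$$(x^k)^Ts^0+(s^k)^Tx^0\le n\mu_0(2+12n\beta+\beta^2)\le\tfrac94n\mu_0.$$

Since $x_i^0s_i^0\ge3\mu_0/4$, the induction is complete.

The value of $k$ in (c) lies in the range of (b), by Assumption 1, and it gives $\mu_k\le\mathbf u^2\mu_0$. By (13), the product of $x_i^k/x_i^0$ and $s_i^k/s_i^0$ is less than $4\mathbf u^2$. The smaller of the two is then less than $2\mathbf u$. Setting the corresponding component to zero gives a complementary pair, with the stated additional perturbation of the data. ∎

## A Proof of Lemma 3.1

The column patterns of the Cholesky factor form a tree decomposition of the graph of $AA^T$, with bags of at most $w$ rows. The nonzeros of a column of $A$ form a clique, so they lie in one bag. Attach the column to that bag as a leaf. Make the tree binary by duplicating bags, then remove branches without columns and suppress nodes with one child. We obtain an assembly tree with single columns at the leaves and $|\partial_t|\le w$ everywhere.

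If $n\le w$, a single leaf suffices. Otherwise call a node heavy if $|E_t|>w$. The heavy nodes form a subtree with at most $n/w$ leaves, and hence with $O(n/w)$ branch nodes and unbranched paths. Make each lowest heavy node a leaf; it has at most $2w$ columns. Along each unbranched path, merge consecutive light subtrees into groups of between $w$ and $2w$ columns, allowing one smaller group per path. Make each group a leaf.

The new tree has $O(n/w)$ nodes, and each internal node has the column set of an old node. Each group has the form $E_t\setminus E_\tau$ for old nodes $t$ and $\tau$. A row that meets the group either belongs to $\partial_t\cup\partial_\tau$ or has all its nonzeros in the group. There are at most $2w$ rows of the second kind, because $A$ has full row rank. The same count applies to the lowest heavy nodes. Thus every front has size $O(w)$, and $W=O(nw^2)$. ∎

## References

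[1] A. Ben-Tal and M. Teboulle, *A geometric property of the least squares solution of linear equations*, Linear Algebra Appl., 139 (1990), pp. 165–170.

[2] E. Y. Bobrovnikova and S. A. Vavasis, *Accurate solution of weighted least squares by iterative methods*, SIAM J. Matrix Anal. Appl., 22 (2001), pp. 1153–1174.

[3] S. Chandrasekaran, P. Dewilde, M. Gu, W. Lyons, and T. Pals, *A fast solver for HSS representations via sparse matrices*, SIAM J. Matrix Anal. Appl., 29 (2006), pp. 67–81.

[4] A. J. Cox and N. J. Higham, *Stability of Householder QR factorization for weighted least squares problems*, in Numerical Analysis 1997, Longman, 1998, pp. 57–73.

[5] C. Davis and W. M. Kahan, *The rotation of eigenvectors by a perturbation. III*, SIAM J. Numer. Anal., 7 (1970), pp. 1–46.

[6] J. Demmel, M. Gu, S. Eisenstat, I. Slapničar, K. Veselić, and Z. Drmač, *Computing the singular value decomposition with high relative accuracy*, Linear Algebra Appl., 299 (1999), pp. 21–80.

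[7] I. S. Duff and J. K. Reid, *The multifrontal solution of indefinite sparse symmetric linear equations*, ACM Trans. Math. Software, 9 (1983), pp. 302–325.

[8] D. Eppstein, *Offline algorithms for dynamic minimum spanning tree problems*, J. Algorithms, 17 (1994), pp. 237–250.

[9] A. Forsgren, P. E. Gill, and J. R. Shinnerl, *Stability of symmetric ill-conditioned systems arising in interior methods for constrained optimization*, SIAM J. Matrix Anal. Appl., 17 (1996), pp. 187–211.

[10] R. Fourer and S. Mehrotra, *Solving symmetric indefinite systems in an interior-point method for linear programming*, Math. Programming, 62 (1993), pp. 15–39.

[11] W. K. Grassmann, M. I. Taksar, and D. P. Heyman, *Regenerative analysis and steady state distributions for Markov chains*, Oper. Res., 33 (1985), pp. 1107–1116.

[12] J. F. Grcar, *Matrix stretching for linear equations*, Report SAND90-8723, Sandia National Laboratories, 1990.

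[13] N. J. Higham, *Accuracy and Stability of Numerical Algorithms*, 2nd ed., SIAM, Philadelphia, 2002.

[14] P. D. Hough and S. A. Vavasis, *Complete orthogonal decomposition for weighted least squares*, SIAM J. Matrix Anal. Appl., 18 (1997), pp. 369–392.

[15] R. D. C. Monteiro, J. W. O'Neal, and T. Tsuchiya, *Uniform boundedness of a preconditioned normal matrix used in interior-point methods*, SIAM J. Optim., 15 (2004), pp. 96–100.

[16] S. A. Vavasis, *Stable numerical algorithms for equilibrium systems*, SIAM J. Matrix Anal. Appl., 15 (1994), pp. 1108–1131.

[17] S. J. Wright, *Stability of augmented system factorizations in interior-point methods*, Preprint MCS-P446-0694, Argonne National Laboratory, July 1995.

[18] ——, *Primal-Dual Interior-Point Methods*, SIAM, Philadelphia, 1997.

[19] ——, *Modified Cholesky factorizations in interior-point algorithms for linear programming*, SIAM J. Optim., 9 (1999), pp. 1159–1191.

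[20] ——, *Effects of finite-precision arithmetic on interior-point methods for nonlinear programming*, SIAM J. Optim., 12 (2001), pp. 36–78.

[21] F. Zanetti and J. Gondzio, *A factorisation-based regularised interior point method using the augmented system*, arXiv:2508.04370, 2025.
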